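# An Elementary Proof of the Histogram Bellman Calibration Bound in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated histogram calibration corrects a value predictor by repeatedly averaging Bellman targets within $B$ bins of its output. Van der Laan and Kallus showed that the resulting calibration error is of order $\sqrt{(B/n)\log(n/B)}$, plus nuisance and iteration terms, without Bellman completeness or realizability. Their proof rests on localized empirical-process theory. We give a proof that uses only rounding, a scalar Chernoff bound and a finite union bound. It covers data-dependent bins, nonlinear nuisance estimates and reuse of one sample in every iteration. It has explicit constants and holds for all iterations at once. Their value-error bound follows, without its $\log K$ term.

## 1 Introduction

Estimates of long-run value guide choices among treatment rules, recommendation strategies and public programs. They are often learned from data collected under another policy, and they can rank states well while being on the wrong scale.

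Van der Laan and Kallus (2025), henceforth vdLK, call a predictor $v$ *Bellman calibrated* if $v(S)=E_\pi\{R+\gamma v(S')\mid v(S)\}$. They enforce this approximately by fitted value iteration over histograms of an initial prediction. Their main theorem (Theorem 3) bounds the calibration error of the output, and its companion (Theorem 4) bounds the value error.

The difficulty is that one sample selects the bins, produces the iterate inside the Bellman target, and supplies the bin averages. To handle this dependence, vdLK prove a localized deviation inequality for a class of products of functions. We instead rule out inaccurate updates directly. These fall into finitely many types, and a single sample average rules out a whole type. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs.**

| Task | vdLK | This paper |
|---|---|---|
| Measure complexity | VC-subgraph entropy bounds and their preservation (van der Vaart and Wellner, 1996) | Count rounded cut points and levels |
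| Obtain the fast rate | Entropy integral, local Rademacher complexity and critical radius (van der Vaart and Wellner, 2011) | $2ab-a^2\le b^2$ |
| Obtain high probability | Uniform local concentration (Foster and Syrgkanis, 2023) | $e^{-x}\le 1-x+x^2$, Markov's inequality and a union bound |

**Contributions.**

1. We give a **self-contained proof of the calibration bound**. Its probabilistic content is one lemma, proved in about a page without any empirical-process theorem.
2. We obtain **explicit constants and uniformity in the number of iterations**, so the stopping rule may depend on the data.
3. We deduce the **value-error bound** and the guarantee for the **isotonic–histogram hybrid** from the same lemma.

### 1.1 Related work

**Post-hoc calibration.** Elementary binwise arguments are available for histogram calibration with observed labels (Kumar et al., 2019; Gupta and Ramdas, 2021). Van der Laan and Alaa (2025) obtain the rate above for static losses and outcome-adaptive bins. In these settings the labels do not depend on an earlier fit to the same sample.

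**Bellman calibration.** The criterion, algorithm and theorems are due to vdLK, and we know of no earlier proof of their calibration bound besides theirs. We keep their use of the binwise normal equations and their doubly robust identity. We also keep their error-propagation argument, which follows Munos and Szepesvári (2008). All three are rederived below. Morimura (2026) extends their analysis to a learned binning variable, with a fixed partition and a linear transition estimate. Van der Laan and Kallus (2026) treat isotonic calibration of occupancy ratios by uniform concentration.

**Finite-class arguments.** Our tools are classical. A union bound over bad hypotheses is the Occam argument of Blumer et al. (1987), and using one test for a neighborhood of alternatives goes back to Le Cam (1973). The quantile grid comes from the usual proof of the Glivenko–Cantelli theorem. Fast rates for squared loss from single-scale covers appear in Lee et al. (1996) and Györfi et al. (2002), and Liang et al. (2015) explain the role of the negative quadratic term. Sup-norm covers serve this purpose in fitted $Q$-iteration (for example, Haußmann et al., 2026). They do not apply here, because the cut points move and the nuisance map is controlled only in an empirical norm. Our contribution is a combination of these tools that works under those constraints.

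## 2 Calibration for Value Functions

### 2.1 Setup and Notation

We follow the notation of vdLK. The sample consists of $n$ independent copies of a transition $O=(S,A,R,S')$ with law $P_0$. Here $S\sim\rho$, and the discrete action $A$ is drawn from the behavior policy $b_0(\cdot\mid S)$. The target policy is $\pi$, the importance ratio is $w_\pi=\pi/b_0$, and the discount factor is $\gamma\in[0,1)$.

Write $(\pi q)(s)=\sum_a\pi(a\mid s)q(s,a)$, and define $b_0q$ in the same way. For a state function $f$, set
$$
q_f=E[R+\gamma f(S')\mid S,A],\qquad \mathcal T_\pi f=\pi q_f,\qquad P_\pi f=\pi E[f(S')\mid S,A].
$$
The value function $v_0$ is the bounded fixed point of $\mathcal T_\pi$.

Let $P_n$ be the empirical measure and $\|\cdot\|_n$ the $L^2(P_n)$ norm. State functions are evaluated at $S$ unless $S'$ is displayed. Population expectations and the $L^2(\rho)$ norm $\|\cdot\|_{2,\rho}$ treat fitted functions as fixed.

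### 2.2 Calibration Error and Doubly Robust Targets

The calibration error of $v$ is
$$
\mathrm{Cal}_{\ell^2}(v)=\big\|E[(\mathcal T_\pi v)(S)\mid v(S)]-v\big\|_{2,\rho}.
$$
Given estimates $\widehat w_\pi$ and $f\mapsto\hat q_f$, define
$$
\widehat Y_f=(\pi\hat q_f)(S)+\widehat w_\pi(A\mid S)\{R+\gamma f(S')-\hat q_f(S,A)\},\qquad
\widehat{\mathcal T}_\pi f=E[\widehat Y_f\mid S].
$$
Then $\widehat{\mathcal T}_\pi f=\pi\hat q_f+b_0\{\widehat w_\pi(q_f-\hat q_f)\}$. Subtracting $\pi q_f$ and using $\pi q=b_0(w_\pi q)$ gives
$$
\|\widehat{\mathcal T}_\pi f-\mathcal T_\pi f\|_{2,\rho}
=\big\|b_0\{(\widehat w_\pi-w_\pi)(\hat q_f-q_f)\}\big\|_{2,\rho}=:\beta(f).\tag{1}
$$

## 3 Post-hoc Histogram Calibration

### 3.1 The Iteration

Fix an initial predictor $\hat v$ and an integer $1\le B\le n$. A *partition* $I=(I_1,\dots,I_B)$ divides $\mathbb R$ into consecutive intervals, some of which may be empty. Let $\mathcal H_I$ be the space of step functions $\sum_b c_b\mathbf 1\{\hat v\in I_b\}$. We call the $c_b$ *levels*, taking $c_b=0$ if bin $b$ contains no state.

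Let $\Pi_I$ replace a state function by its $\rho$-mean on each bin, using the overall mean on $\rho$-null bins. Let $\widehat\Pi_I$ replace a function of $O$ by its sample mean on each bin, using zero on bins without observations.

The algorithm chooses a partition $\hat I$ by any data-dependent rule and computes
$$
V_0=\hat v,\qquad V_k=\widehat\Pi_{\hat I}\widehat Y_{V_{k-1}}.
$$

### 3.2 Finite-Sample Guarantees

**Calibration error.** Let $\mathcal F$ be the class of step functions under consideration, fixed before the calibration sample is drawn. The standard choice is the set of step functions bounded by $M$ on the partitions that the rule can select. With this choice, $V_k\in\mathcal F$ simply means $\|V_k\|_\infty\le M$.

- **C1. Boundedness.** $R$, $w_\pi$ and $\widehat w_\pi$ are bounded in absolute value by $M$. So are $f$, $q_f$ and $\hat q_f$ for $f\in\mathcal F\cup\{\hat v\}$.
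- **C2. Sample splitting.** The data used to train $\hat v$, $\widehat w_\pi$ and $f\mapsto\hat q_f$ are independent of the calibration sample. We condition on them throughout.
- **C3. Stability.** Almost surely, $\|\hat q_f-\hat q_g\|_n\le L\|(f-g)(S')\|_n$ for all $f,g\in\mathcal F$.

These are the conditions of vdLK, with two conventions of their proof made explicit: the iterates lie in the bounded class to which stability applies, and that class is nonrandom. Appendix C.2 shows that the theorem fails if either convention is dropped. For equal-mass and equal-width bins the second is unnecessary (Appendix C.1).

For $\delta\in(0,1)$, set
$$
D=M+3M^2,\qquad \kappa=16D^2+4D^2(1+M+2ML)^2,
$$
$$
\varepsilon_n^2=\frac{128\kappa}{n}\Big\{4B\log\frac{en}{B}+\log\frac1\delta\Big\}.\tag{2}
$$

**Theorem 1 (Calibration error).** *Assume C1–C3. With probability at least $1-\delta$, simultaneously for all $K\ge1$ with $V_1,\dots,V_K\in\mathcal F$,*
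$$
\mathrm{Cal}_{\ell^2}(V_K)\le\varepsilon_n+\beta(V_K)+\|\widehat{\mathcal T}_\pi V_K-\widehat{\mathcal T}_\pi V_{K-1}\|_{2,\rho}.
$$

This is Theorem 3 of vdLK. Indeed, for $B\le n/2$,
$$
\varepsilon_n\le36\sqrt\kappa\left\{\sqrt{\frac Bn\log\frac nB}+\sqrt{\frac{\log(1/\delta)}n}\right\},
$$
and the same holds with another constant for $B\le cn$, for any fixed $c<1$. Near $B=n$ their logarithm must be read as $\log(en/B)$; see Appendix C.2.

**Proof idea.** Call a possible update *bad* if shifting its levels would reduce its population squared loss by more than $\varepsilon_n^2$. No such shift reduces the empirical loss of the fitted update. We sort possible updates into types by rounding their cut points and levels, and we fix one bad representative per type before seeing the sample. If the fitted update is bad, then the representative of its type has a large population gain and almost no empirical gain. This is a large deviation of one i.i.d. average. Appendix A gives the full proof.

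**Value error.** Write $Q=\Pi_{\hat I}P_\pi$. This is a Markov operator, so $\Pi_{\hat I}\mathcal T_\pi$ is a sup-norm contraction. Denote its fixed point by $V_B^\star$, and set
$$
c_t=\Big\|\frac{d(\rho Q^t)}{d\rho}\Big\|_\infty,\qquad
\mathcal C_{B,\gamma}=\Big\{(1-\gamma)\sum_{t\ge0}\gamma^t\sqrt{c_t}\Big\}^2.
$$

- **C4. Concentrability.** $\mathcal C_{B,\gamma}<\infty$.

**Theorem 2 (Value error).** *Assume C1–C4. With probability at least $1-\delta$, simultaneously for all $K$ as in Theorem 1,*
$$
\|V_K-v_0\|_{2,\rho}\le\gamma^K\|\hat v-V_B^\star\|_\infty
+\frac{\sqrt{\mathcal C_{B,\gamma}}}{1-\gamma}
\Big\{\min_{h\in\mathcal H_{\hat I}}\|h-v_0\|_{2,\rho}+\varepsilon_n+\max_{0\le j<K}\beta(V_j)\Big\}.
$$

**Discussion.** Theorem 2 is Theorem 4 of vdLK, with $\log(1/\delta)$ in place of $\log(K/\delta)$. Both of our theorems hold on one event, which does not depend on the binning rule. Hence, if a rule returns at most $B$ bins with probability at least $1-\delta$, both bounds hold with probability at least $1-2\delta$. Taking the bins from an initial isotonic fit gives Theorem 6 of vdLK, without its finite-variation condition.

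## 4 Conclusion

The histogram guarantees for Bellman calibration follow from a finite union bound, even when the bins and targets are fitted to the calibration sample. We have not treated fully iterated isotonic calibration (Theorem 5 of vdLK), which concerns a different algorithm under an additional hypothesis.

## A Proof of Theorem 1

### A.1 Technical lemma

Condition C1 gives $|\widehat Y_f|\le D$ for $f\in\mathcal F\cup\{\hat v\}$. It also gives $M\ge1$, since $b_0w_\pi=1$.

Condition C3 implies that almost surely, for all $f,g\in\mathcal F$ and $\Delta=\hat q_f-\hat q_g$,
$$
P_n(\pi\Delta)^2\le M\,P_nb_0(\Delta^2)\le ML^2\,P_nE[(f-g)^2(S')\mid S].\tag{3}
$$
The first inequality follows from Jensen's inequality and $\pi\le Mb_0$. For the second, given almost any $(S_1,\dots,S_n)$, C3 holds for all pairs with conditional probability one. Square it and integrate out the $(A_i,S_i')$. Display (3) replaces the inequality $\|\pi\Delta\|_n\le\|\Delta\|_n$ used in Lemma 5 of vdLK, which can fail for a function that vanishes at the observed actions.

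**Lemma 1 (One histogram update).** *Assume C1–C3. With probability at least $1-\delta$, for every partition $I$ and every $f\in(\mathcal F\cap\mathcal H_I)\cup\{\hat v\}$,*
$$
\|\widehat\Pi_I\widehat Y_f-\Pi_I\widehat{\mathcal T}_\pi f\|_{2,\rho}\le\varepsilon_n.
$$

*Proof.* A *candidate* is a triple $(I,f,h)$, where $I$ and $f$ are as in the statement and $h\in\mathcal H_I$ has levels in $[-D,D]$. Its residual and binwise mean residual are
$$
W=\widehat Y_f-h,\qquad d=\Pi_I\widehat{\mathcal T}_\pi f-h.
$$
Both are bounded by $2D$, and $P_0(dW)=P_0d^2$.

Call a candidate *bad* if $P_0d^2>\varepsilon_n^2$. This property does not involve the sample. Call it *balanced* if $P_n(gW)=0$ for all $g\in\mathcal H_I$. The choice $h=\widehat\Pi_I\widehat Y_f$ gives a balanced candidate. It therefore suffices to show that, with probability at least $1-\delta$, no bad candidate is balanced.

**Step 1: Sort the candidates into types.** Let $\eta=\sqrt{B/n}$, and cut $[-D,D]$ into $\lceil1/\eta\rceil\le2/\eta$ cells of length at most $2D\eta$. Let $\nu$ be the average of the laws of $\hat v(S)$ and $\hat v(S')$. The *type* of a candidate records:

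- whether $f=\hat v$;
- the cell containing each level of $h$ and, if $f\ne\hat v$, each level of $f$;
- the nondecreasing integers $j_b=\lfloor n\,\nu(I_1\cup\dots\cup I_b)\rfloor\in\{0,\dots,n\}$, for $b<B$.

The number of types is at most
$$
2\Big(\frac2\eta\Big)^{2B}\binom{n+B-1}{B-1}
\le2\Big(\frac{4n}B\Big)^B\Big(\frac{2en}B\Big)^B
\le\Big(\frac{en}B\Big)^{4B}.\tag{4}
$$

Fix a type that contains a bad candidate. Fix one such candidate $(I^*,f^*,h^*)$, with residuals $W^*$ and $d^*$.

The lower half-lines $H$ with $\lfloor n\nu(H)\rfloor=j_b$ are nested, where we include $\emptyset$ and $\mathbb R$ as half-lines. Their union minus their intersection is therefore an interval $G_b$ with $\nu(G_b)\le1/n$, even if $\nu$ has atoms. Let $U$ be the event that $\hat v(S)$ or $\hat v(S')$ lies in $\bigcup_{b<B}G_b$. Then $P_0(U)\le2\eta^2$.

Outside $U$, all partitions of this type give $S$ the same bin index, and likewise for $S'$. Thus every candidate of this type satisfies
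$$
\max\{(h-h^*)^2(S),\ (f-f^*)^2(S')\}\le4D^2(\eta^2+\mathbf 1_U).\tag{5}
$$
Define two functions of $O$, neither of which depends on the sample:
$$
u=\eta^2+\mathbf 1_U+P_0(U\mid S),\qquad Z=2d^*W^*-(d^*)^2-\kappa u.
$$
Note that $0\le u\le3$ and $P_0u\le5\eta^2$.

**Step 2: A balanced candidate of this type forces $P_nZ\le0$.** Let $(I,f,h)$ be such a candidate, and put $\Delta=\hat q_f-\hat q_{f^*}$. Either $f,f^*\in\mathcal F$, or both equal $\hat v$ and $\Delta=0$. We have
$$
W-W^*=\pi\Delta+\gamma\widehat w_\pi\,(f-f^*)(S')-\widehat w_\pi\Delta-(h-h^*).
$$
Bounding the four terms by (3), C3 and (5) gives
$$
\|W-W^*\|_n\le2D\big(\sqrt M L+M+ML+1\big)\sqrt{P_nu}\le2D(1+M+2ML)\sqrt{P_nu}.
$$
Let $g\in\mathcal H_I$ be obtained by placing the levels of $d^*$ on the bins of $I$. Then $|d^*-g|\le4D\mathbf 1_U$, so balance gives
$$
P_n(d^*W)=P_n\{(d^*-g)W\}\le8D^2P_nu.
$$
Apply $2ab-a^2\le b^2$ with $a=d^*$ and $b=W^*-W$. The last two displays yield
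$$
P_n\{2d^*W^*-(d^*)^2\}\le2P_n(d^*W)+\|W^*-W\|_n^2\le\kappa P_nu,
$$
that is, $P_nZ\le0$.

**Step 3: The event $P_nZ\le0$ is unlikely.** Put $s=P_0(d^*)^2$. The representative is bad, so $s>\varepsilon_n^2\ge10\kappa\eta^2$, and hence $\kappa P_0u\le s/2$. Also $|Z|\le6D|d^*|+\kappa u\le4\kappa$. Therefore
$$
P_0Z=s-\kappa P_0u\ge s/2,\qquad P_0Z^2\le72D^2s+6\kappa^2P_0u\le8\kappa s.
$$
Take $\lambda=1/(32\kappa)$. Markov's inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$
\Pr(P_nZ\le0)\le\big(P_0e^{-\lambda Z}\big)^n
\le\Big(1-\frac{s}{128\kappa}\Big)^n
\le e^{-n\varepsilon_n^2/(128\kappa)}
=\delta\Big(\frac{en}B\Big)^{-4B}.
$$
A union bound over the types counted in (4) finishes the proof. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 1, and write $\Pi=\Pi_{\hat I}$. Since $V_K$ is constant on bins, the tower property and Jensen's inequality give
$$
\mathrm{Cal}_{\ell^2}(V_K)\le\|\Pi\mathcal T_\pi V_K-V_K\|_{2,\rho}.
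$$
Now decompose
$$
\Pi\mathcal T_\pi V_K-V_K
=\big(\Pi\widehat{\mathcal T}_\pi V_{K-1}-V_K\big)
+\Pi\big(\mathcal T_\pi V_K-\widehat{\mathcal T}_\pi V_K\big)
+\Pi\big(\widehat{\mathcal T}_\pi V_K-\widehat{\mathcal T}_\pi V_{K-1}\big).
$$
Lemma 1 with $f=V_{K-1}$ bounds the norm of the first term by $\varepsilon_n$. The projection $\Pi$ does not increase norms, so (1) and the triangle inequality give the theorem. ∎

## B Proof of Theorem 2

On the same event, put $\xi_k=V_k-\Pi\mathcal T_\pi V_{k-1}$. Lemma 1 and (1) give $\|\xi_k\|_{2,\rho}\le\varepsilon_n+\beta(V_{k-1})$ for $1\le k\le K$. The two fixed-point equations give
$$
V_k-V_B^\star=\gamma Q(V_{k-1}-V_B^\star)+\xi_k,\qquad
V_B^\star-v_0=\gamma Q(V_B^\star-v_0)+(\Pi v_0-v_0).
$$
All these functions are bounded. Iterating both identities and adding,
$$
V_K-v_0=\gamma^KQ^K(\hat v-V_B^\star)+\sum_{t=0}^{K-1}\gamma^tQ^t\xi_{K-t}+\sum_{t\ge0}\gamma^tQ^t(\Pi v_0-v_0).
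$$
The first term has norm at most $\gamma^K\|\hat v-V_B^\star\|_\infty$. For the others, Jensen's inequality gives
$$
\|Q^tg\|_{2,\rho}^2\le\int g^2\,d(\rho Q^t)\le c_t\|g\|_{2,\rho}^2.
$$
The theorem follows because $\sum_t\gamma^t\sqrt{c_t}=\sqrt{\mathcal C_{B,\gamma}}/(1-\gamma)$ and $\Pi v_0$ is the best approximation to $v_0$ in $\mathcal H_{\hat I}$. ∎

When $\gamma>0$, C4 includes $\rho Q^t\ll\rho$. The convention on null bins is thus immaterial, and the sup norm may be taken to be $\rho$-essential.

## C Additional details and extensions

This appendix concerns how the conditions are read. It is not used in the proofs above.

### C.1 Equal-Mass and Equal-Width Bins

**Proposition 1.** *Suppose $\hat I$ is a fixed function of $m\le2B$ order statistics of $\hat v(S_1),\dots,\hat v(S_n)$ with prespecified ranks. Assume C3 only for $f,g\in\mathcal F\cap\mathcal H_{\hat I}$. Then Theorems 1 and 2 hold with $7B$ in place of $4B$ in (2).*

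This covers empirical quantiles, with or without interpolation, and equal-width bins on the observed range.

*Proof.* Since $\hat I$ depends only on the states, (3) still holds for $f,g\in\mathcal F\cap\mathcal H_{\hat I}$. For each set $J$ of $m$ indices, let $I^J$ be the partition computed from the sorted scores indexed by $J$. Then $\hat I=I^J$ for some $J$.

Fix $J$ and condition on $(O_i)_{i\in J}$. Run the proof of Lemma 1 using only candidates with partition $I^J$, and with $U=\emptyset$. Step 2 holds on the event $\hat I=I^J$. In Step 3, the $m$ fixed observations change the bound to
$$
e^{m/8}e^{-(n-m)s/(128\kappa)}\le e^me^{-ns/(128\kappa)},
$$
because $|\lambda Z|\le1/8$ and $s\le4D^2\le\kappa$. Finally, $\binom nm(B/n)^m\le(1+B/n)^n\le e^B$. The total additional factor in the union bound is therefore $\binom nme^m\le(en/B)^{3B}$. ∎

### C.2 Why the Conventions Are Needed

In each example $\gamma=0$ and $\widehat w_\pi=w_\pi$, so the nuisance and iteration terms vanish. Each violates the bound of vdLK for every constant depending only on $M$ and $L$.

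**The logarithm at $B=n$.** Take one action, continuously distributed $\hat v(S)$, $\hat q_f=0$, and symmetric rewards $R=\pm1$ independent of $S$. With one observation per bin, $\mathrm{Cal}_{\ell^2}(V_K)=1$, whereas $\log(n/B)=0$.

For the other two examples, let $A$ be uniform on $\{-1,1\}$ and independent of $S$, and let $\pi$ always choose $1$. Take $S'=S$, $R=r(S)$ and $\hat q_f(s,a)=\phi_f(s)$. Then
$$
w_\pi=1+A,\qquad \mathcal T_\pi f=r,\qquad \widehat Y_f=(1+A)r(S)-A\phi_f(S).
$$

**Iterates outside the bounded class.** Take $B=1$, $M=2$, $\hat v=0$ and $S$ uniform on $n^3$ points. Choose the values $r(s)\in[2-1/n,2]$ linearly independent over $\mathbb Q$. If a constant $f>2$ equals $(2/n)\sum_{s\in T}r(s)$ for a set $T$, then $T$ is unique, and we put $\phi_f=\mathbf 1_T$. Otherwise put $\phi_f=0$. All $q_f$ and $\hat q_f$ are bounded by $M$, and stability holds with $L=0$ on $\{\|f\|_\infty\le M\}$.

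With probability tending to $1/2$, the states are distinct and more than half of the actions equal $1$. Then $V_1>2$ encodes $T=\{S_i:A_i=1\}$, and $V_2=V_1-|T|/n$. On this event, $\mathrm{Cal}_{\ell^2}(V_2)=1/2+o_p(1)$.

**Stability only on an arbitrarily selected partition.** Take $B=2$, $M=3$, $n$ even, $S$ uniform on $[0,1]$, $\hat v(s)=s$ and $r=\mathbf 1_{(1/2,1]}$. There are countably many $\pm1$-valued right-continuous step functions with rational jump points. Assign one, $\psi_c$, to each $c\in(0,1)$, so that each is assigned to a dense set of points. If $f$ is a step function with a single jump, of size $j$ at $c$, put $\phi_f=j\psi_c/4$. Otherwise put $\phi_f=0$.

Choose the cut $c$ between the two middle observations so that $\psi_c(S_i)=-A_i$ for all $i$. Stability holds on this partition with $L=1/2$. For $k\ge2$ we have $V_k=V_1+j/4$, where $j$ is the jump of $V_1$. Since $0\le V_1\le2$, all iterates are bounded by $M$. But $\|V_1-r\|_{2,\rho}\to0$ and $j\to1$ in probability, so
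$$
\mathrm{Cal}_{\ell^2}(V_2)\ge\Big|\int(V_2-r)\,d\rho\Big|=\frac14+o_p(1).
$$
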